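# AVERAGED MAPS WITH ANGLE-BOUNDED DISPLACEMENT: FINITE LENGTH IN $\mathbb R^d$ AND DOUGLAS-RACHFORD ITERATIONS WITH A FIXED RELATIVE ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an averaged map on a Hilbert space such that $T$ has a fixed point and $I-T$ is angle-bounded. We prove that $\|T^{n+1}x-T^nx\|=O(1/n)$. In finite dimension we prove that every orbit has finite length, and that this persists under uncorrected relative errors of a small fixed size. No potential, error bound or Kurdyka-Łojasiewicz inequality is assumed. The class is closed under composition, so the results cover cyclic projections onto any finite number of closed convex sets whenever a cycle exists. They also cover the Douglas-Rachford algorithm for two angle-bounded maximally monotone operators, one of which is cocoercive or strongly monotone. Finally, we characterize angle-boundedness of a continuous monotone map by a uniform length bound for the flows of its planar sections.

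**Keywords.** Angle-bounded operator; Cyclic projections; Douglas-Rachford algorithm; Finite length; Relative error.

## 1. Introduction

Throughout, $H$ denotes a real Hilbert space. Given maximally monotone operators $A$ and $B$ on $H$, consider the inclusion

$$0\in(A+B)x. \tag{1.1}$$

The Douglas-Rachford algorithm (DRA) of Lions and Mercier [17] iterates the map

$$T_{A,B}=J_{\gamma A}(2J_{\gamma B}-I)+I-J_{\gamma B},\qquad J_{\gamma A}=(I+\gamma A)^{-1},\quad \gamma>0 .$$

In 1992, Eckstein and Bertsekas [15] showed that its weak convergence survives summable errors. In 1999, Solodov and Svaiter [19] obtained a proximal method with a fixed relative tolerance by adding a step that corrects the computed error. Methods of this kind for (1.1) can be found in [1, 20].

In 2022, Wang and Wang [21] studied a relative error without any correction:

$$\begin{cases} y_n=J_{\gamma B}(x_n+e_n),\\ z_n=J_{\gamma A}(2y_n-x_n-e_n),\\ x_{n+1}=x_n+\alpha_n(z_n-y_n+e_n),\end{cases}\qquad \|e_n\|\le\eta_n\|T_{A,B}(x_n+e_n)-x_n\|. \tag{1.2}$$

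They proved weak convergence when $\sum\eta_n<\infty$. Their strongly convergent Halpern variants also require $\eta_n\to0$.

For which problems can $\eta_n$ be kept fixed? Errors may push the iterates along the solution set by a fixed fraction of every step. The question therefore leads to another one: when is the *length* $\sum\|x_{n+1}-x_n\|$ finite?

In 1991, Manselli and Pucci [18] bounded the length of steepest descent curves of quasiconvex functions on $\mathbb R^d$. In 2015, Daniilidis et al. [11] extended the bound to self-contracted curves, and hence to proximal sequences of convex functions. In 2020, Böhm and Daniilidis [7] treated the proximal gradient method, averaged projections, and alternating projections onto two sets.

Each of these algorithms decreases a function with convex sublevel sets. Problem (1.1) comes with no such function. Neither do cyclic projections onto three or more sets, whose cycles admit no variational characterization [3]. For products of projections, finite length is known for special sets such as subspaces and polyhedral cones; see [6] and its references.

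There is a similar gap for rates. The general estimate for averaged maps is $\|x_{n+1}-x_n\|=o(n^{-1/2})$. The order $1/n$ is known for products of projections onto subspaces; see Badea and Seifert [2]. Davis and Yin [12] obtained it for the DRA applied to two convex functions, one of them smooth, with a small $\gamma$.

In this paper, we show that angle-boundedness can replace both the potential and linearity. Let $T$ be averaged, with $I-T$ angle-bounded and $\operatorname{Fix}T\neq\emptyset$.

- In every Hilbert space, $\|T^{n+1}x-T^nx\|=O(1/n)$ (Theorem 3.4).
- In $\mathbb R^d$, the Mann iteration has finite length and converges to a fixed point under a fixed relative tolerance. The tolerance depends only on the angle and averaging constants (Theorem 4.3).

The proof has two parts. A maximal regularity estimate shows that, while the residual is being halved, the iterates travel at most a constant times their distance to the points with a much smaller residual. A geometric argument then shows that these distances are summable.

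We apply the results to (1.2) when $A$ and $B$ are angle-bounded and one of them is cocoercive or strongly monotone (Theorem 4.4). We also treat cyclic projections and evolution equations, and prove a converse (Theorems 5.1, 5.3 and 5.4).

## 2. Preliminaries

A map $B:H\to H$ is *$\beta$-cocoercive* if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$. For triples $a=(a_1,a_2,a_3)$ and $b=(b_1,b_2,b_3)$ in $H^3$, put

$$\omega(a,b)=\langle a_2-a_1,b_3-b_1\rangle-\langle a_3-a_1,b_2-b_1\rangle,\qquad Q(a,b)=\sum_{i<j}\langle a_i-a_j,b_i-b_j\rangle,$$

and $Q(a)=Q(a,a)$. The bilinear form $\omega$ is skew, and $Q$ is symmetric and positive semidefinite. The Cauchy-Schwarz inequality gives

$$|\omega(a,b)|\le Q(a)^{1/2}Q(b)^{1/2}. \tag{2.1}$$

Operators act on triples componentwise.

**Definition 2.1.** Let $s\ge0$. A monotone operator $A$ is *$s$-angle-bounded* if

$$|\omega(v,x)|\le s\,Q(v,x)\quad\text{whenever } v_i\in Ax_i,\ i=1,2,3. \tag{2.2}$$

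It is *angle-bounded* if this holds for some $s$.

This is a symmetric form of the condition of Brezis and Browder [9] (see also [4]), which reads $\langle v_1-v_3,x_3-x_2\rangle\le\sigma G_{12}$, where $G_{ij}=\langle v_i-v_j,x_i-x_j\rangle$. We have

$$2\langle v_1-v_3,x_3-x_2\rangle=G_{12}-G_{13}-G_{23}-\omega(v,x),$$

and exchanging two indices changes the sign of $\omega$. Hence their condition implies (2.2) with $s=\max\{1,2\sigma-1\}$.

For $s=1$, (2.2) is 3-cyclic monotonicity, so every convex subdifferential is 1-angle-bounded. By (2.1), a $\mu$-strongly monotone $L$-Lipschitz map is $(L/\mu)$-angle-bounded. Sums, positive multiples, inverses, and the substitutions $x\mapsto W^*A(Wx+a)+b$ with $W$ bounded and linear all preserve (2.2). Thus $\partial f+W^*MW$ is angle-bounded whenever $f$ is convex and $M$ is strongly monotone and Lipschitz. In general it is neither a subdifferential nor strongly monotone.

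**Definition 2.2.** Let $s\ge0$ and $\nu\in(0,1)$. A map $T:H\to H$ is *$(s,\nu)$-sectorial* if $F=I-T$ is $s$-angle-bounded and

$$\|Fx-Fy\|^2\le2(1-\nu)\langle Fx-Fy,x-y\rangle\qquad\forall x,y\in H. \tag{2.3}$$

For such a map we write $K=4(1+6s)/\nu$.

Inequality (2.3) says that $T$ is $(1-\nu)$-averaged, and $\nu=1/2$ corresponds to firm nonexpansiveness. It is equivalent to $Q(Fx)\le2(1-\nu)Q(Fx,x)$ for all triples $x$.

We use the following standard facts.

**Lemma 2.3** ([5]).

(i) *If $A,B$ are maximally monotone, then $J_{\gamma A}$ and $T_{A,B}$ are firmly nonexpansive, and $\operatorname{zer}(A+B)=J_{\gamma B}(\operatorname{Fix}T_{A,B})$.*

(ii) *A continuous monotone map $F:H\to H$ is maximally monotone. If $Fz=0$ and $x_\lambda=J_{\lambda F}x$, then for $\lambda,\mu>0$,*

$$\|x_\lambda-z\|\le\|x-z\|,\qquad \|Fx_\lambda\|\le\min\Big\{\|Fx\|,\frac{\|x-z\|}{\lambda}\Big\},\qquad \|x_\lambda-x_\mu\|\le|\lambda-\mu|\,\|Fx_\lambda\|.$$

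The next two lemmas supply our examples.

**Lemma 2.4.**

(i) *If $A$ is maximally monotone and $s$-angle-bounded, then $J_{\gamma A}$ is $(s,1/2)$-sectorial.*

(ii) *A convex combination of $(s,\nu)$-sectorial maps is $(s,\nu)$-sectorial.*

(iii) *If $T_1,\dots,T_m$ are $(s,\nu)$-sectorial, then $T_m\cdots T_1$ is $\big(\frac{s+m-1}{\nu},\frac{\nu}{m+1}\big)$-sectorial.*

*Proof.* (i) For a triple $x$, let $y=J_{\gamma A}x$ and $v=x-y\in\gamma Ay$. Then $\omega(v,x)=\omega(v,y)$ and $Q(v,x)\ge Q(v,y)$.

(ii) This follows from bilinearity and the convexity of $\|\cdot\|^2$.

(iii) For a triple $x=x^0$, put $x^i=T_ix^{i-1}$, $r^i=x^{i-1}-x^i$, $r=\sum_i r^i$ and $q=\sum_iQ(r^i,x^{i-1})$. By (2.3), $\sum_iQ(r^i)\le2(1-\nu)q$. Therefore $Q(r)\le2mq$ and

$$2Q(r,x)-Q(r)=Q(x^0)-Q(x^m)=2q-\sum_iQ(r^i)\ge2\nu q .$$

It follows that $Q(r,x)\ge\nu q$ and $2Q(r,x)\ge(1+\nu/m)Q(r)$. The latter gives (2.3) with the constant $\nu/(m+1)$. Since $x=x^{i-1}+\sum_{j<i}r^j$, (2.1) yields

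$$|\omega(r,x)|\le\sum_i|\omega(r^i,x^{i-1})|+\sum_{j<i}|\omega(r^i,r^j)|\le sq+\frac{m-1}{2}\sum_iQ(r^i)\le\frac{s+m-1}{\nu}Q(r,x).\qquad\square$$

Part (iii) is a nonlinear counterpart of the sector bound for numerical ranges of products of orthogonal projections [13, 2].

**Lemma 2.5.** *Let $A,B$ be maximally monotone and $s$-angle-bounded. Suppose that one of them is $\beta$-cocoercive or $\mu$-strongly monotone, where $\beta,\mu>0$. Put $\kappa=\gamma/\beta$ or $\kappa=1/(\gamma\mu)$, respectively. Then $T_{A,B}$ is $(s+\sqrt\kappa,1/2)$-sectorial.*

*Proof.* For a triple $x$, let

$$y=J_{\gamma B}x,\qquad u=x-y\in\gamma By,\qquad z=J_{\gamma A}(y-u),\qquad w=y-u-z\in\gamma Az .$$

Then $r=x-T_{A,B}x=y-z=u+w$. Put $q=Q(u,y)+Q(w,z)$ and $\omega_0=\omega(u,y)+\omega(w,z)$, so that $|\omega_0|\le sq$. Expanding $x=z+r+u$ gives

$$Q(r,x)=Q(r)+q,\qquad \omega(r,x)=\omega_0+2\omega(r,u).$$

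Since $x=y+u$, we also have $\omega(r,x)=2\omega(r,y)-\omega_0$. Moreover, $\omega(r,u)=-\omega(r,w)$ and $\omega(r,y)=\omega(r,z)$. Thus $|\omega(r,x)|\le sq+2|\omega(r,a)|$ for each $a\in\{u,w,y,z\}$. By assumption, one of these four triples satisfies $Q(a)\le\kappa q$. For that triple,

$$2|\omega(r,a)|\le2\sqrt{\kappa\,q\,Q(r)}\le\sqrt\kappa\,Q(r,x).$$

Lemma 2.3 (i) completes the proof. $\square$

## 3. The Convergence Rate

In this section $T$ is $(s,\nu)$-sectorial on an arbitrary Hilbert space, and $F=I-T$. We start with an estimate for curves.

**Lemma 3.1.** *Suppose that $F0=0$. Every Lipschitz curve $x:\mathbb R\to H$ with compact support satisfies*

$$\|\dot x\|_{L^2}\le(1+6s)\|\dot x+Fx\|_{L^2}.$$

*Proof.* Put $v=Fx$, $f=\dot x+v$ and $\Delta_hx(t)=x(t+h)-x(t)$. For $h>0$ define

$$\Omega(h)=\int_{\mathbb R}\big(\langle v(t),x(t+h)\rangle-\langle v(t+h),x(t)\rangle\big)dt,\qquad \Gamma(h)=\int_{\mathbb R}\langle\Delta_hv,\Delta_hx\rangle\,dt\ge0 .$$

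Since $\Omega(h)=\int\langle v(t),x(t+h)-x(t-h)\rangle dt$, we have $\Omega(h)/h\to2\int\langle v,\dot x\rangle$ as $h\to0$. Also $\Omega(h)=0$ for large $h$.

For triples, $\omega(v,x)=[1,2]+[2,3]-[1,3]$, where $[i,j]=\langle v_i,x_j\rangle-\langle v_j,x_i\rangle$. Apply (2.2) at the times $t$, $t+h$, $t+2h$, integrate in $t$, and divide by $2h$. This gives

$$\Big|\frac{\Omega(h)}{h}-\frac{\Omega(2h)}{2h}\Big|\le s\Big(\frac{\Gamma(h)}{h}+\frac{\Gamma(2h)}{2h}\Big).$$

Summing over $h\in\{2^j:j\in\mathbb Z\}$, we obtain

$$\Big|\int\langle v,\dot x\rangle\,dt\Big|\le s\sum_h\frac{\Gamma(h)}{h}. \tag{3.1}$$

Because $\int\langle\Delta_h\dot x,\Delta_hx\rangle=0$, we have $\Gamma(h)=\int\langle\Delta_hf,\Delta_hx\rangle$. Plancherel's theorem, with the unitary Fourier transform, shows that

$$\sum_h\frac{\Gamma(h)}{h}\le\int_{\mathbb R}\sum_h\frac{|e^{ih\xi}-1|^2}{h|\xi|}\,\|\hat f(\xi)\|\,\|\xi\hat x(\xi)\|\,d\xi .$$

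Each term of the inner sum is at most $\min\{h|\xi|,4/(h|\xi|)\}$. If $u$ is the value of $h|\xi|$ lying in $(1,2]$, that sum is therefore at most $2u+4/u\le6$. By (3.1),

$$\|\dot x\|_{L^2}^2=\int\langle f,\dot x\rangle-\int\langle v,\dot x\rangle\le(1+6s)\|f\|_{L^2}\|\dot x\|_{L^2}.\qquad\square$$

**Lemma 3.2.** *Let $Fz=0$. Every Lipschitz curve $x:[0,S]\to H$ satisfies*

$$\int_0^S\|\dot x\|^2dt\le(1+6s)^2\Big(8\|Fx(0)\|\,\|x(0)-z\|+\int_0^S\|\dot x+Fx\|^2dt\Big).$$

*Proof.* After a translation, $z=0$. Call $\int\|\dot x+Fx\|^2$ the cost of an arc. We extend $x$ to a curve with compact support and estimate the added cost.

For $t>S$, continue $x$ by the solution of $\dot x=-Fx$, at no cost. On this arc $\frac{d}{dt}\|x\|^2=-2\langle Fx,x\rangle\le0$. So the arc is bounded and $\liminf_{t\to\infty}\langle Fx(t),x(t)\rangle=0$.

For $\lambda>0$, put $x(-\lambda)=J_{\lambda F}x(0)$. By Lemma 2.3 (ii), this arc is bounded and Lipschitz, and $Fx(-\lambda)\to0$ as $\lambda\to\infty$. Its cost is at most

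$$4\int_0^\infty\min\{\|Fx(0)\|,\|x(0)\|/\lambda\}^2d\lambda=8\|Fx(0)\|\,\|x(0)\|.$$

Now cut each of the two arcs at a point $y$, and join $y$ to $0$ by a segment traversed at constant speed in time $\tau$. For $0\le\theta\le1$, (2.3) and monotonicity give $\|F(\theta y)\|^2\le2\theta\langle F(\theta y),y\rangle\le2\langle Fy,y\rangle$. The segment thus costs at most

$$2\|y\|^2/\tau+4\tau\langle Fy,y\rangle .$$

This is arbitrarily small if we first take $\tau$ large and then choose the cutting point. Extend the curve by $0$ and apply Lemma 3.1. $\square$

We now pass to sequences with arbitrary errors.

**Theorem 3.3.** *Let $\alpha_n\in(0,1]$, $g_n\in H$ and $x_{n+1}=x_n-\alpha_ng_n$. For every $y\in H$ and $N\ge1$,*

$$\sum_{n<N}\alpha_n\|g_n\|^2\le K^2\Big(\|Fx_0-Fy\|\,\|x_0-y\|+\sum_{n<N}\alpha_n\|g_n-Fx_n+Fy\|^2\Big). \tag{3.2}$$

*Proof.* Subtracting a constant from $F$ preserves (2.2) and (2.3), so we may assume $Fy=0$. Put

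$$v_n=Fx_n,\qquad\varepsilon_n=g_n-v_n,\qquad b_n=\langle v_n-v_{n+1},g_n\rangle,\qquad E=\sum_{n<N}\alpha_n\|\varepsilon_n\|^2 .$$

By (2.3), $\|v_n-v_{n+1}\|^2\le2(1-\nu)\alpha_nb_n$. Hence $b_n\ge0$ and

$$\begin{aligned}2b_n&=\|v_n\|^2-\|v_{n+1}\|^2+\|v_n-v_{n+1}\|^2+2\langle v_n-v_{n+1},\varepsilon_n\rangle\\&\le\|v_n\|^2-\|v_{n+1}\|^2+2(1-\nu)b_n+\nu b_n+\frac2\nu\alpha_n\|\varepsilon_n\|^2 .\end{aligned}$$

That is,

$$\nu b_n\le\|v_n\|^2-\|v_{n+1}\|^2+\frac2\nu\alpha_n\|\varepsilon_n\|^2. \tag{3.3}$$

Let $x(\cdot)$ be the polygonal curve that moves from $x_n$ to $x_{n+1}$ with velocity $-g_n$, for $n<N$. For $0\le t\le\alpha_n$, (2.3) and monotonicity give

$$\|F(x_n-tg_n)-v_n\|^2\le2t\langle v_n-F(x_n-tg_n),g_n\rangle\le2b_n .$$

Using (3.3) and $\|v_0\|\le2\|x_0-y\|$, we find

$$\int\|\dot x+Fx\|^2dt\le4\sum_{n<N}b_n+2E\le\frac8\nu\|v_0\|\,\|x_0-y\|+\frac{10}{\nu^2}E .$$

Lemma 3.2 now gives (3.2). $\square$

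Consider the Mann iteration with a fixed relative tolerance:

$$x_{n+1}=x_n-\alpha_ng_n,\qquad\|g_n-Fx_n\|\le\frac{\|g_n\|}{2K},\qquad\alpha_n\in(0,1],\quad\sum_{n=0}^\infty\alpha_n=\infty. \tag{3.4}$$

The errors $g_n-Fx_n$ need not be known to the algorithm.

**Theorem 3.4.** *Let $T$ be $(s,\nu)$-sectorial with $\operatorname{Fix}T\ne\emptyset$, and let $R=\operatorname{dist}(x_0,\operatorname{Fix}T)$. Then the following hold:*

(i) *$\|T^{n+1}x_0-T^nx_0\|\le4K^2R/(n+1)$ for all $n\ge0$;*

(ii) *every sequence (3.4) satisfies $\sum_n\alpha_n\|g_n\|^2\le2K^2R\|Fx_0\|$, $Fx_n\to0$ and $g_n\to0$.*

*Proof.* Let $z$ be the fixed point nearest to $x_0$.

(i) The numbers $a_n=\|FT^nx_0\|$ are nonincreasing, and $\|T^nx_0-z\|\le R$. Let $n\ge1$ and $m=\lfloor n/2\rfloor$. Theorem 3.3, applied to the orbit of $T^mx_0$ with $y=z$, gives $(n-m+1)a_n^2\le K^2Ra_m$. Both $n-m+1$ and $m+1$ are at least $(n+1)/2$, so

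$$\big((n+1)a_n\big)^2\le4K^2R\,(m+1)a_m .$$

Since $a_0\le2R\le4K^2R$, the claim follows by induction.

(ii) In (3.2), use $\|g_n-Fx_n+Fy\|^2\le\|g_n\|^2/(2K^2)+2\|Fy\|^2$. Starting at any index $m$, we obtain, for all $y\in H$,

$$\sum_{m\le n<N}\alpha_n\|g_n\|^2\le2K^2\|Fx_m-Fy\|\,\|x_m-y\|+4K^2\|Fy\|^2\sum_{m\le n<N}\alpha_n. \tag{3.5}$$

The choice $m=0$, $y=z$ proves the first assertion. The last term of (3.3) is then summable, so $\|Fx_n\|$ converges. Its limit is $0$, and $g_n\to0$, because $\sum\alpha_n=\infty$ and $\frac12\|g_n\|\le\|Fx_n\|\le2\|g_n\|$. $\square$

**Remark 3.5.** Maximal $L^2$-regularity is due to de Simon [14] for linear analytic semigroups and to Brezis [8] for subdifferentials. The use of $\sum_h\Gamma(h)/h$ in Lemma 3.1 is related to Kaplan's half-derivative method for linear parabolic equations [16]. Inequality (3.1) is what carries it over to nonlinear operators.

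The order in Theorem 3.4 (i) is optimal. The proximal map $T=\frac{n}{n+1}I$ on $\mathbb R$ satisfies $|T^{n+1}x-T^nx|\ge|x|/(e(n+1))$.

## 4. The Finite Length

We need two geometric lemmas. The first is in the spirit of [18, 11], but it does not require self-contractedness.

**Lemma 4.1.** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there is a constant $c(d,\varepsilon)$ with the following property. Let $\emptyset\neq Z\subset\mathbb R^d$ and $p_1,\dots,p_N\in\mathbb R^d$. Suppose that unit vectors $u_k$ and numbers $\delta_k>0$ satisfy*

$$\langle u_k,p_k-y\rangle\ge\delta_k\qquad\forall y\in Z\cup\{p_j:j>k\},\quad 1\le k\le N. \tag{4.1}$$

*Put $L=\sum_{k<N}\|p_{k+1}-p_k\|$ and $R=\max_k\operatorname{dist}(p_k,Z)$. Then $\sum_k\delta_k\le\varepsilon L+c(d,\varepsilon)R$.*

*Proof.* Let $d=1$. The intervals $(p_k-\delta_k,p_k)$ with $u_k=1$ are disjoint and lie in $[\sup Z,\sup Z+R]$. The case $u_k=-1$ is symmetric, so $\sum\delta_k\le2R$.

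Let $d\ge2$, and assume the lemma in dimension $d-1$. Passing to a subsequence preserves (4.1) and does not increase $L$ or $R$. We split the sequence into $2^d$ subsequences according to an orthant containing $u_k$. It then suffices to prove the estimate with $2^{-d}\varepsilon$ in place of $\varepsilon$ when all $\langle u_j,u_k\rangle\ge0$. Put $\tau=2^{-d}\varepsilon/39$.

Divide the indices into consecutive blocks $[a,b)$. Here $b$ is the first index after $a$ with $\|u_b-u_a\|>\tau$, or $b=N+1$ if there is none. For a block, let $G=\sum_{a\le k<b}\delta_k$, and let $\ell$ be the length of the polygon from $p_a$ to $p_{\min\{b,N\}}$. Define the concave, positively homogeneous function

$$\psi(v)=\inf\big\{\langle v,p_a-y\rangle:\ y\in Z\cup\{p_j:j\ge b\}\big\}.$$

Every $u_k$ in the block is within $2\tau$ of $u=u_{b-1}$. Writing $p_a-y=\sum_{k=a}^{b-2}(p_k-p_{k+1})+(p_{b-1}-y)$, we obtain from (4.1)

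$$\psi(u)\ge G-2\tau\ell. \tag{4.2}$$

For the last block, this gives $G\le2\tau\ell+R$.

Consider any other block with $G>3\tau\ell$. Then $\psi(u_a)\ge0$. Also $\langle u,p_a-p_b\rangle\ge0$ by (4.2), whence

$$\psi(u_b)\ge\langle u_b,p_a-p_b\rangle\ge-\|u_b-u\|\,\ell .$$

Since $\|u_a-u_b\|>\tau$, some $u'\in\{u_a,u_b\}$ satisfies $\|u'-u\|>\tau/2$, and in either case $\psi(u')\ge-\|u'-u\|\ell$. Attach to the block the segment of length $\tau/4$ that starts at $u$ and points towards $u'$. By concavity, every $v$ on this segment satisfies

$$\psi\Big(\frac v{\|v\|}\Big)\ge\psi(v)\ge\frac{G-2\tau\ell}{2}-\frac{\tau\ell}{4}\ge\frac{G-3\tau\ell}{2}>0. \tag{4.3}$$

The segment lies in the unit ball, on a line at distance at least $1/\sqrt2$ from the origin. So it subtends an angle $\phi\ge\tau/(4\sqrt2)$ at the origin. A uniformly random hyperplane $E$ through the origin meets it with probability $\phi/\pi\ge\tau/18$.

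Fix $E$ and keep the blocks whose segments meet $E$. By (4.3), their projected first points $P_Ep_a$ satisfy (4.1) in $E$, with the set $P_EZ$ and the numbers $(G-3\tau\ell)/2$. Projection does not increase $L$ or $R$. Applying the induction hypothesis with $\tau^2$ and averaging over $E$, we get

$$\frac\tau{36}\sum\max\{G-3\tau\ell,0\}\le\tau^2L+c(d-1,\tau^2)R,$$

where the sum runs over all blocks but the last. Consequently,

$$\sum_k\delta_k\le39\tau L+\Big(1+\frac{36}{\tau}c(d-1,\tau^2)\Big)R.\qquad\square$$

The second lemma concerns the sets $Z_\rho=\{y:\|Fy\|\le\rho\}$. They need not be convex, but resolvents provide approximately separating hyperplanes.

**Lemma 4.2.** *Let $F:\mathbb R^d\to\mathbb R^d$ be continuous and monotone, with $Z=F^{-1}(0)\ne\emptyset$. Let $\theta\in(0,1)$, $M\ge1$ and $\rho_k=2^{-k}\rho_0>0$. Suppose that, for all $k\ge0$,*

$$p_k\in Z_{\rho_k},\qquad\|p_{k+1}-p_k\|\le Mr_k,\qquad\text{where } r_k=\operatorname{dist}(p_k,Z_{\theta\rho_k}).$$

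*Then $\sum_kr_k\le c\sup_k\operatorname{dist}(p_k,Z)<\infty$, where $c$ depends only on $d$, $\theta$ and $M$.*

*Proof.* If $r_k>0$, put $h=r_k/(2\rho_k)$ and $q_k=J_{hF}p_k$. Then $p_k-q_k=hFq_k$ and $\|Fq_k\|\le\rho_k$, so $\|p_k-q_k\|\le r_k/2$. By the definition of $r_k$, this forces $\|Fq_k\|>\theta\rho_k$. Let $u_k=Fq_k/\|Fq_k\|$. Monotonicity gives, for every $y$,

$$\langle u_k,p_k-y\rangle=h\|Fq_k\|+\langle u_k,q_k-y\rangle\ge\frac{\theta r_k}{2}-\frac{\|Fy\|}{\theta\rho_k}\|q_k-y\|. \tag{4.4}$$

Choose an integer $m\ge1$ with $(M+1)(m+2)2^{-m}\le\theta^2/4$. Fix $N$, and put $D_N=\sum_{k\le N}r_k$ and $R_N=\max_{k\le N}\operatorname{dist}(p_k,Z)$. For $k\le N$ define

$$\varepsilon_k=\frac{M+1}{\theta}\sum_{i=k}^N2^{-\max\{m,\,i-k\}}r_i,\qquad\delta_k=\frac{\theta r_k}{2}-\varepsilon_k .$$

Since $\sum_{l\ge0}2^{-\max\{m,l\}}=(m+2)2^{-m}$, we have $\sum_{k\le N}\delta_k\ge\theta D_N/4$.

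The last term of (4.4) vanishes for $y\in Z$. For $y=p_j$ with $k+m\le j\le N$, it is at most

$$\frac{2^{k-j}}{\theta}(M+1)\sum_{i=k}^{j-1}r_i\le\varepsilon_k .$$

Hence, within each residue class modulo $m$, the points $p_k$ with $k\le N$ and $\delta_k>0$ satisfy (4.1). Their polygon has length at most $MD_N$. By Lemma 4.1,

$$\theta D_N/4\le m\big(\varepsilon MD_N+c(d,\varepsilon)R_N\big).$$

Taking $\varepsilon=\theta/(8mM)$, we get $D_N\le cR_N$.

It remains to show that $R_N$ is bounded. Otherwise $\operatorname{dist}(p_N,Z)=R_N\to\infty$ along a subsequence. Since $\|p_N-p_0\|\le McR_N$, we may also assume $p_N/R_N\to w$. Divide $\langle Fy-Fp_N,y-p_N\rangle\ge0$ by $R_N$ and pass to the limit. This gives $\langle Fy,w\rangle\le0$ for every $y$.

For $z\in Z$ and $t\ge0$, it follows that $\langle Fy,y-z-tw\rangle\ge0$ for every $y$. By maximality, $z+tw\in Z$. But then $R_N\le\|p_N-z-R_Nw\|=o(R_N)$, a contradiction. $\square$

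We can now prove the main result.

**Theorem 4.3.** *Let $T:\mathbb R^d\to\mathbb R^d$ be $(s,\nu)$-sectorial with $\operatorname{Fix}T\ne\emptyset$, and let $\{x_n\}$ satisfy (3.4). There is a constant $c$, depending only on $d$, $s$ and $\nu$, such that the following hold:*

(i) *$\sum_n\|x_{n+1}-x_n\|\le c\sup_n\operatorname{dist}(x_n,\operatorname{Fix}T)<\infty$;*

(ii) *$\{x_n\}$ converges to a fixed point of $T$;*

(iii) *if $g_n=Fx_n$ for all $n$, then $\sum_n\|x_{n+1}-x_n\|\le c\operatorname{dist}(x_0,\operatorname{Fix}T)$.*

*Proof.* If $Fx_n=0$, then $g_n=0$ and the sequence is constant from that index on. So assume $\rho_0=\|Fx_0\|>0$, and put $\rho_k=2^{-k}\rho_0$. By Theorem 3.4 (ii), there is a first index $n_k$ with $\|Fx_{n_k}\|\le\rho_k$. Put $p_k=x_{n_k}$ and

$$\ell_k=\sum_{n_k\le n<n_{k+1}}\alpha_n\|g_n\|,\qquad E_k=\sum_{n_k\le n<n_{k+1}}\alpha_n\|g_n\|^2 .$$

Empty sums are zero, and $\sum_k\ell_k$ is the length of $\{x_n\}$.

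For $n_k\le n<n_{k+1}$ we have $\|Fx_n\|>\rho_k/2$, and so $\|g_n\|\ge\rho_k/4$. Therefore

$$\ell_k\le\frac{4E_k}{\rho_k},\qquad\sum_{n_k\le n<n_{k+1}}\alpha_n\le\frac{16E_k}{\rho_k^2}.$$

Let $\theta=1/(12K)$ and $y\in Z_{\theta\rho_k}$. Inequality (3.5) gives

$$E_k\le4K^2\rho_k\|p_k-y\|+64K^2\theta^2E_k\le4K^2\rho_k\|p_k-y\|+\frac{E_k}2 .$$

Taking the infimum over $y$, we conclude that

$$\|p_{k+1}-p_k\|\le\ell_k\le32K^2\operatorname{dist}(p_k,Z_{\theta\rho_k}).$$

Lemma 4.2 proves (i). Thus $\{x_n\}$ converges, and its limit is fixed because $Fx_n\to0$. Without errors, $\operatorname{dist}(x_n,\operatorname{Fix}T)$ is nonincreasing, which gives (iii). $\square$

**Theorem 4.4.** *Let $A$, $B$, $s$ and $\kappa$ be as in Lemma 2.5, with any $\gamma>0$, and let $\operatorname{zer}(A+B)\ne\emptyset$. Put $K=8(1+6s+6\sqrt\kappa)$. In algorithm (1.2), let $\alpha_n\in(0,1]$, $\sum\alpha_n=\infty$ and $\eta_n\le1/(2K)$. Then the following hold:*

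(i) *$y_n-z_n\to0$ strongly;*

(ii) *if $e_n\equiv0$ and $\alpha_n\equiv1$, then $\|y_n-z_n\|\le4K^2\operatorname{dist}(x_0,\operatorname{Fix}T_{A,B})/(n+1)$;*

(iii) *if $\dim H<\infty$, then $\{x_n\}$ has finite length and converges to some $x\in\operatorname{Fix}T_{A,B}$;*

(iv) *if $\dim H<\infty$, then $\{y_n\}$ and $\{z_n\}$ converge to the solution $J_{\gamma B}x$ of (1.1).*

*Proof.* Let $T=T_{A,B}$ and $g_n=x_n-T(x_n+e_n)$. Then $x_{n+1}=x_n-\alpha_ng_n$ and $y_n-z_n=g_n+e_n$. Since $T$ is nonexpansive,

$$\|g_n-Fx_n\|\le\|e_n\|\le\|g_n\|/(2K).$$

So (3.4) holds, and (i)-(iii) follow from Lemma 2.5 and Theorems 3.4 and 4.3. As $e_n\to0$, Lemma 2.3 (i) gives (iv). $\square$

**Remark 4.5.** For these operators on $\mathbb R^d$, Theorem 4.4 replaces the condition $\sum\eta_n<\infty$ of [21, Theorem 3.2] by a fixed tolerance that does not depend on $d$. Part (ii) gives the order $1/n$ of [12] without a potential and for every $\gamma$. We have not optimized the constants, and the length constant produced by our proof grows doubly exponentially with $d$.

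**Remark 4.6.** Two examples show the limits of these results. In both, $\alpha_n\equiv1$.

(a) *The order $1/s$ of the tolerance is optimal.* We use a rotation, as in [19]. On $\mathbb C=\mathbb R^2$, the map $Tx=\cos\phi\,e^{i\phi}x$, with $0<\phi<\pi/2$, is $(s,1/2)$-sectorial for $s=\cot\phi$. Take $e_n=(1/\cos\phi-1)x_n$. Then $x_{n+1}=T(x_n+e_n)=e^{i\phi}x_n$ does not converge for $x_0\neq0$, although

$$\frac{\|e_n\|}{\|x_{n+1}-x_n\|}=\frac{\sin(\phi/2)}{\cos\phi}\le\frac1s .$$

This $T$ is the Douglas-Rachford map for the normal cones of two lines at angle $\phi$. Hence no positive tolerance depending only on the angle constants of $A$ and $B$ can work in Theorem 4.4.

(b) *Convergence of the iterates needs finite dimension.* On $\ell^2$, with basis $f_0,f_1,\dots$, let $Tf_0=f_0$ and $Tf_j=(1-4^{-j})f_j$ for $j\ge1$. This is a proximal map. Let $x_0=\sum_{j\ge1}f_j/j$. Between $n=4^j$ and $n=2\cdot4^j$, the $j$th coordinate of $T^nx_0$ changes by at least $1/(5j)$, so the orbit has infinite length. For any $\eta>0$, the errors $e_n=\eta\|Fx_n\|f_0$ have relative size at most $\eta$ and affect only the zeroth coordinate. That coordinate tends to infinity.

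## 5. Applications

Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $H$, and consider the feasibility problem

$$\text{find } x\in C_1\cap\dots\cap C_m. \tag{5.1}$$

The method of cyclic projections iterates $T=P_{C_m}\cdots P_{C_1}$. If (5.1) is solvable, then $\operatorname{Fix}T$ is its solution set. Fixed points also exist in inconsistent cases, for example when one set is bounded [5].

**Theorem 5.1.** *Let $T=P_{C_m}\cdots P_{C_1}$ have a fixed point, and put $R=\operatorname{dist}(x_0,\operatorname{Fix}T)$. Then the following hold:*

(i) *$\|T^{n+1}x_0-T^nx_0\|\le(416m^2)^2R/(n+1)$ for all $n\geq0$;*

(ii) *if $H=\mathbb R^d$, then $\sum_n\|T^{n+1}x_0-T^nx_0\|\le cR$, where $c$ depends only on $d$ and $m$;*

(iii) *if $H=\mathbb R^d$, then every sequence with $\|x_{n+1}-Tx_n\|\le\|x_{n+1}-x_n\|/(416m^2)$ has finite length and converges to a fixed point of $T$.*

*Proof.* Projections are resolvents of subdifferentials, so they are $(1,1/2)$-sectorial. By Lemma 2.4 (iii), $T$ is $(2m,1/(2m+2))$-sectorial, and $K\le208m^2$. Apply Theorems 3.4 and 4.3. $\square$

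**Remark 5.2.** Part (i) extends the $O(1/n)$ bound for subspaces [2] to convex sets. Part (ii) extends the length bound of [7] from two sets to any finite number. In both parts the increments are taken over complete cycles.

For two intersecting closed convex sets $C$ and $D$, Theorem 4.4 also applies with $A=N_C$ and $B=I-P_D$. Here $J_{\gamma A}=P_C$ and $J_{\gamma B}=(I+\gamma P_D)/(1+\gamma)$. In $\mathbb R^d$, the sequences $\{y_n\}$ and $\{z_n\}$ then converge to a point of $C\cap D$ under the fixed tolerance $1/(112+96\sqrt\gamma)$.

We next consider the semigroup $S(t)$ of the evolution equation $\dot x\in-Ax$.

**Theorem 5.3.** *Let $A$ be maximally monotone and $s$-angle-bounded, with $\operatorname{zer}A\ne\emptyset$. Let $x\in\overline{\operatorname{dom}A}$ and $R=\operatorname{dist}(x,\operatorname{zer}A)$. Then the following hold:*

(i) *for $t>0$, $S(t)x\in\operatorname{dom}A$ and $\operatorname{dist}(0,AS(t)x)\le256(1+6s)^2R/t$;*

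(ii) *if $H=\mathbb R^d$, then the curve $t\mapsto S(t)x$ has length at most $cR$, where $c$ depends only on $d$ and $s$.*

*Proof.* By [10], $S(t)x=\lim_{\lambda\downarrow0}J_{\lambda A}^{\lfloor t/\lambda\rfloor}x$. Every $J_{\lambda A}$ is $(s,1/2)$-sectorial. For $\lambda=t/n$, Theorem 3.4 (i) shows that

$$(J_{\lambda A}^{n-1}x-J_{\lambda A}^nx)/\lambda\in AJ_{\lambda A}^nx$$

has norm at most $256(1+6s)^2R/t$. The graph of $A$ is sequentially strong-weak closed, so (i) follows. By Theorem 4.3 (iii), every polygon inscribed in the curve is a limit of polygons of length at most $cR$. This proves (ii). $\square$

Our last result shows that angle-boundedness is necessary for a length bound that is stable under affine substitutions.

**Theorem 5.4.** *For a continuous monotone map $F:H\to H$, the following are equivalent:*

(i) *$F$ is angle-bounded;*

(ii) *there is a constant $c$ such that, for all $a\in H$ and all linear $W:\mathbb R^2\to H$, every solution of $\dot\xi=-W^*(F(a+W\xi)-Fa)$ on $[0,\infty)$ has length at most $c\|\xi(0)\|$.*

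*Proof.* Theorem 5.3 shows that (i) implies (ii).

Suppose that (i) fails. For every $k$, there is a triple $x$ with $\omega_k=\omega(Fx,x)>kQ(Fx,x)$. Put

$$W_k\xi=\xi_1(x_2-x_1)+\xi_2(x_3-x_1),\qquad F_k\xi=\frac2{\omega_k}W_k^*\big(F(x_1+W_k\xi)-Fx_1\big).$$

With $G_{ij}$ as in Section 2 and $b=G_{12}+G_{13}-G_{23}$, we have $F_k(0,0)=0$ and

$$F_k(1,0)=\frac{(2G_{12},\ b+\omega_k)}{\omega_k}\to(0,1),\qquad F_k(0,1)=\frac{(b-\omega_k,\ 2G_{13})}{\omega_k}\to(-1,0).$$

Let $U$ be the rotation by $\pi/2$, and let $\Delta$ be the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. The maps $E_k=F_k-U$ are monotone and tend to $0$ at the vertices $p$ of $\Delta$. For $\xi\in\Delta$,

$$\operatorname{dist}(\xi,\partial\Delta)\,\|E_k\xi\|\le\max_p\langle E_k\xi,p-\xi\rangle\le\max_p\langle E_kp,p-\xi\rangle .$$

Hence $E_k\to0$ uniformly on the closed disc of radius $1/5$ about $o=(1/3,1/3)$.

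Consider the solutions of $\dot\xi=-(F_k(o+\xi)-F_ko)$ with $\xi(0)=(1/5,0)$. After rescaling time, they are curves as in (ii). By monotonicity they remain in $\|\xi\|\le1/5$. So they converge, uniformly on bounded time intervals, to the circular solution of $\dot\xi=-U\xi$, which has infinite length. By lower semicontinuity their lengths tend to infinity, and (ii) fails. $\square$
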